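# On Rejoining the Queue in Stochastic Sensor Scheduling: The Optimal Gaussian Schedule for Identical Isotropic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Wu, Mo and Xie schedule the sensors of independent processes over one channel by a priority queue, with stochastic triggers that keep the estimator Gaussian. Each sensor appears in the queue once. We ask what can be achieved if a silent sensor may rejoin it. We consider all backoff-timer schedules under which the posteriors stay Gaussian, and construct one that uses continuous timers and has no tuning parameters. For arbitrary linear Gaussian processes, it minimizes the one-step mean squared error in this class. For identical scalar processes, and more generally identical isotropic ones, it is optimal in this class at every time and for every symmetric nondecreasing function of the error norms. Without rejoining, the one-step rule of queueing by decreasing covariance can fail over two steps. Finally, for many identical isotropic processes whose growth factor tends to one from above, rejoining becomes unnecessary, and we obtain the asymptotic value of the original Markov decision problem. For scalar random walks, the optimal error in excess of that of the local filters is asymptotically $5/9$ of the round-robin value.

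## I. Introduction

When several sensors share a channel to a remote estimator, a schedule determines both which packet is delivered and what can be inferred from the silence of the other sensors. Silence generally makes the posterior non-Gaussian. The stochastic triggers of [2], [3] avoid this, so the estimator remains exact and is described by a mean and a covariance.

For multiple processes, Shi and Zhang [4] found the optimal time-based schedule of two sensors. Han, Wu, Mo and Xie [1] combined stochastic triggers with a priority queue. They posed the choice of the queue and the triggers as an average-cost Markov decision process (MDP), which they solved approximately by discretization. For the one-step problem they showed that, if all innovation covariances have equal rank, the queue should be sorted by decreasing trace. The triggers then come from a signomial program.

Other work assigns priorities by the size of the error [5], by timers [6], or by the value of information [7]. Balaghiinaloo et al. [8] proved that stochastic triggers improve on purely random access over a collision channel. Vasconcelos and Mitra [9] proved person-by-person optimality of sending the largest observation in a one-shot problem. To our knowledge, the optimal schedule among those that preserve Gaussianity has not been determined.

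The queue of [1] is a permutation. A sensor gets one chance to transmit, and nothing is learned about the sensors behind the winner. Gaussianity does not require this, since a silent sensor could be asked again with a more sensitive trigger. In this note we ask what the best schedule becomes once that is allowed. The contributions are as follows.

1. We construct a *descending-level schedule* and give its exact estimator (Theorem 1).
2. For any number of identical isotropic processes, we prove that it is optimal at every time among all timer schedules with Gaussian posteriors (Theorem 2). This is the main result. A variant is optimal over a finite horizon for two different isotropic processes (Corollary 1).
3. For arbitrary processes and ranks, it solves the one-step problem in the same class (Theorem 3). For permutation queues, the ordering rule of [1] need not extend to two steps (Proposition 1).
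4. For large networks of identical isotropic processes near marginal instability, we find the asymptotic value of the MDP of [1] itself (Theorem 4).

Several ideas are borrowed. Bounding a sequential search by the maximum of independent indices follows Weber [10] and Kleinberg, Waggoner and Weyl [11]. Lemma 3 is an intertwining of Markov kernels in the sense of [12]. It reduces our problem to one in which a serve-the-longest argument, as in [13], applies.

*Notations:* $X\preceq Y$ is the Loewner order. For a singular covariance, $X^{-1}$ is the pseudo-inverse, and $\operatorname{pdet}X$ is the product of the positive eigenvalues. For $y>0$, $X\wedge y$ is obtained from $X$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,y\}$. We write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. The variables $U,U',U_1,U_2,\dots$ are independent and uniform on $(0,1)$. Monotonicity in several variables is coordinatewise.

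## II. Problem Setup

### A. System Model

As in [1], there are $n\ge2$ independent systems
$$x_i(k+1)=A_ix_i(k)+\omega_i(k),\qquad y_i(k)=C_ix_i(k)+\nu_i(k),$$
with white Gaussian noises of covariances $Q_i\succ0$ and $R_i\succ0$. Sensor $i$ runs a steady-state Kalman filter with estimate $z_i(k)$ and error covariance $\overline P_i$. The error $x_i(k)-z_i(k)$ is independent of the measurements up to time $k$, and
$$z_i(k+1)=A_iz_i(k)+\delta_i(k+1).$$
Here $\delta_i(k+1)\sim\mathcal N(0,W_i)$ is independent of those measurements, and $W_i=A_i\overline P_iA_i^\top+Q_i-\overline P_i$. We assume that $W_i\neq0$ and that $z_i(1)$ is Gaussian with covariance $\Sigma_i(1)\succeq W_i$.

The processes are called *identical isotropic* if they have a common dimension $r$, every $\Sigma_i(1)$ is a multiple of $I$, and
$$A_iA_i^\top=\rho I,\qquad W_i=qI,\qquad \overline P_i=\mu I$$
for common constants $\rho\ge0$ and $q,\mu>0$. All identical scalar processes qualify. In this case we write
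$$p=2/r,\qquad f(x)=\rho x+q.$$

### B. Scheduling Problem

In slot $k$, each sensor computes a real backoff timer $t_i$ from the public history and its *private data*, namely its own measurements and random numbers. The sensor $w$ with the smallest timer transmits $z_w(k)$. Ties are broken by index. The winner, its timer and its packet are then added to the public history $\mathcal F_k$, which may also contain a common random seed.

A schedule is *Gaussian* if, for all $i$ and $k$, the law of $z_i(k)$ given $\mathcal F_k$ is almost surely Gaussian, possibly degenerate. Let $\Theta_G$ be the set of these schedules. No form is imposed on their triggers or posterior means.

Put $\epsilon_i(k)=z_i(k)-\mathbb E[z_i(k)|\mathcal F_{k-1}]$, and let $\Sigma_i(k)$ and $X_i(k)$ be the covariances of $z_i(k)$ given $\mathcal F_{k-1}$ and $\mathcal F_k$, respectively. Then
$$\Sigma_i(k+1)=A_iX_i(k)A_i^\top+W_i. \tag{1}$$
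The minimum mean squared error (MMSE) estimate $\hat x_i(k)=\mathbb E[z_i(k)|\mathcal F_k]$ has error covariance $\overline P_i+X_i(k)$. Up to the constant $\sum_i\operatorname{Tr}\overline P_i$, the cost of [1] is
$$J(\theta)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\sum_{i=1}^n\mathbb E\operatorname{Tr}X_i(k).$$
We omit $k$ when it is clear.

Let $\Theta_+$ be the class of [1]. In each slot the sensors are asked in some order. When reached, sensor $i$ stays silent with probability $\exp(-\frac12\epsilon_i^\top(\alpha_i\Sigma_i)^{-1}\epsilon_i)$, except that the last sensor always transmits. The order and the parameters $\alpha_i\in[0,\infty]$ may depend on $\mathcal F_{k-1}$.

By [1, Theorems 1 and 2], the parameter $\alpha_i$ selects an arbitrary silence probability $\beta_i\in[0,1]$. Silence leaves a Gaussian posterior with $X_i=\beta_i^{2/r_i}\Sigma_i$, where $r_i=\operatorname{rank}\Sigma_i$. Sensors behind the winner keep $X_i=\Sigma_i$. Using the queue position as the timer, and $n+1$ for silence, shows that $\Theta_+\subset\Theta_G$.

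### C. Descending-Level Sensor Schedule

For $y>0$, define
$$\phi_i(y)=\exp\Big(-\tfrac12\epsilon_i^\top\big[(\Sigma_i\wedge y)^{-1}-\Sigma_i^{-1}\big]\epsilon_i\Big),\qquad D_i(y)=\operatorname{Tr}(\Sigma_i\wedge y).$$
Almost surely, $\phi_i$ is continuous and nondecreasing, tends to $0$ as $y\to0$, and equals $1$ at the largest eigenvalue of $\Sigma_i$. Each sensor draws a uniform $\xi_i$ and computes its *level* and its *bid*:
$$\ell_i=\min\{y>0:\xi_i\le\phi_i(y)\},\qquad B_i=D_i(\ell_i)+2\ell_i. \tag{2}$$
In the schedule $\theta_*$, the timer is a fixed strictly decreasing function of the bid, so the highest bid wins. Equivalently, the sensors are asked repeatedly, with ever more sensitive triggers, until one fires.

If $\Sigma_i=s_iI_r$, then $B_i=(r+2)\ell_i$ and
$$\ell_i=\Big(\frac1{s_i}+\frac{2\log(1/\xi_i)}{\|\epsilon_i\|^2}\Big)^{-1}.$$
In this case $\phi_i(y)$, for $y\le s_i$, is the trigger of [1] with $\alpha_i/(1+\alpha_i)=y/s_i$.

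## III. Optimal Filtering

We first describe the law of a bid, and then bound what silence can reveal under any Gaussian schedule. Probabilities in this section are conditional on $\mathcal F_{k-1}$. Let $\lambda_{i1}\ge\lambda_{i2}\ge\cdots$ be the positive eigenvalues of $\Sigma_i$, and set
$$F_i(y)=\prod_j\min\{1,y/\lambda_{ij}\}^{1/2}.$$

**Lemma 1.** *Suppose $\epsilon_i\sim\mathcal N(0,\Sigma_i)$. For every $y>0$:*

*(i) $\Pr\{\ell_i\le y\}=F_i(y)$, and given $\ell_i\le y$ we have $\epsilon_i\sim\mathcal N(0,\Sigma_i\wedge y)$.*

*(ii) $\mathbb E[B_i\,|\,\ell_i\le y]=D_i(y)$. In particular, $\mathbb EB_i=\operatorname{Tr}\Sigma_i$.*

*Proof.* Part (i) is the Bayes computation of [2]. The event $\ell_i\le y$ is the event $\xi_i\le\phi_i(y)$. On the range of $\Sigma_i$, the density of $\mathcal N(0,\Sigma_i)$ times $\phi_i(y)$ equals $F_i(y)$ times the density of $\mathcal N(0,\Sigma_i\wedge y)$.

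For (ii), suppose $y$ is not an eigenvalue and $m$ eigenvalues exceed it. Then $D_i'=m$ and $F_i'=mF_i/(2y)$, so $(F_iD_i)'=(D_i+2y)F_i'$. Integrate from $0$ to $y$. ∎

Fix the observed winner $w$ and winning timer $t$. The *silence event* of sensor $i\ne w$ is $\{(t_i,i)>(t,w)\}$, in lexicographic order. Denote its probability by $\beta_i$.

**Lemma 2.** *The following hold for every timer schedule.*

*(i) Given $\mathcal F_k$, the private data of the sensors are independent. For $i\ne w$, their law is the law given $\mathcal F_{k-1}$, conditioned on the silence event.*

*(ii) The timers can be realized as functions $t_i(U_i)$ in such a way that, given $(t,w)$, the variables $U_i$, $i\neq w$, are independent and uniform on $(0,\beta_i)$.*

*(iii) If the schedule is Gaussian and $i\ne w$, then $X_i$ and $\Sigma_i$ have the same range, and*
$$X_i\preceq\Sigma_i,\qquad \operatorname{pdet}X_i\ge\beta_i^2\operatorname{pdet}\Sigma_i.$$

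*Proof.* (i) Suppose the private data are independent given $\mathcal F_{k-1}$, as they are for $k=1$. On $\{w=j\}$, the new public information is a function of the data of sensor $j$. Given those data, $\{w=j\}$ is the intersection of the silence events, each of which involves one other sensor. This gives the stated product law, with $\beta_i>0$ almost surely. Independence carries over to the next slot, because the new innovations and random numbers are independent of the past and of each other.

(ii) Take $t_i(\cdot)$ to be the nonincreasing quantile function of the timer. The silence event becomes an interval of values of $U_i$ with endpoints $0$ and $\beta_i$. The argument of (i) now applies to the $U_i$.

(iii) By (i), the posterior law of $z_i(k)$ is at most $1/\beta_i$ times its prior law. Both are Gaussian, so they have the same affine support. Comparing the maxima of the two densities gives the determinant inequality. Comparing the tails of each one-dimensional marginal gives $X_i\preceq\Sigma_i$. ∎

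**Theorem 1.** *The schedule $\theta_*$ is Gaussian. For the winner, $\hat x_w(k)=z_w(k)$ and $X_w(k)=0$. For $i\neq w$, the MMSE estimate is the prediction $\mathbb E[z_i(k)|\mathcal F_{k-1}]$, and*
$$X_i(k)=\Sigma_i(k)\wedge y_i,\qquad\text{where } D_i(y_i)+2y_i=B_w.$$

*Proof.* Assume inductively that the priors are Gaussian. The map $y\mapsto D_i(y)+2y$ is continuous and strictly increasing, and the levels have no atoms. So the silence event is $\{\ell_i\le y_i\}$ up to a null set. Apply Lemmas 2(i) and 1(i). Prediction preserves Gaussianity. ∎

For identical isotropic processes, the update caps every variance at the winning level and resets the winner's variance to zero.

## IV. Schedule Design

### A. Optimal Schedule for Identical Isotropic Processes

The idea is to represent a variance $s$ by a random level $sU^p$. By Lemma 2, a slot can do no better than remove the largest of $n$ such levels. The next lemma shows that prediction acts on the levels monotonically.

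**Lemma 3.** *Let $p,q>0$, $\rho\ge0$ and $f(x)=\rho x+q$. The function*
$$\psi(b,u)=f(b)\min\{1,\,uf(b)/q\}^p$$
*is nondecreasing in $b$. For every $s\ge0$, $\psi(sU^p,U')$ has the same law as $f(s)U^p$.*

*Proof.* Monotonicity and the case $s=0$ are immediate. For $y>0$,
$$\Pr\{\psi(u^p,U')\le y\}=\begin{cases}1,&f(u^p)\le y,\\ q\,y^{1/p}f(u^p)^{-1-1/p},&f(u^p)>y.\end{cases}$$
Except at one point at most, the right side is the derivative in $u$ of the continuous function $u\min\{1,y/f(u^p)\}^{1/p}$. Averaging over $u\in(0,s^{1/p})$ gives $\min\{1,y/f(s)\}^{1/p}$, which is $\Pr\{f(s)U^p\le y\}$. ∎

We can now state the main result.

**Theorem 2.** *Let the processes be identical isotropic, let $k\ge1$, and let $\Psi:[0,\infty)^n\to[0,\infty)$ be measurable, symmetric and nondecreasing. For every $\theta\in\Theta_G$ and all $\mathcal F_k$-measurable estimates $\tilde x_i$,*
$$\mathbb E_\theta\,\Psi\big((\|x_i(k)-\tilde x_i\|)_{i}\big)\ \ge\ \mathbb E_{\theta_*}\Psi\big((\|x_i(k)-\hat x_i(k)\|)_{i}\big).$$
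*In particular, $\theta_*$ minimizes the total mean squared error at every time, and hence $J$, over $\Theta_G$.*

*Proof.* Let $\mathcal V$ be the set of functions
$$V(s)=\mathbb E\,G(s_1U_1^p,\dots,s_nU_n^p),\qquad s\in[0,\infty)^n,$$
where $G$ is measurable, symmetric and nondecreasing, with values in $[0,\infty]$. Every $V\in\mathcal V$ is nondecreasing. Put
$$s_i(j)=(\det\Sigma_i(j))^{1/r},\qquad v_i(j)=(\det X_i(j))^{1/r}.$$
Under $\theta_*$ we have $\Sigma_i=s_iI$ and $X_i=v_iI$. Under $\theta$ the covariances need not be isotropic.

**Step 1: contention.** Let $V\in\mathcal V$ be represented by $G$. Write $b^{(i)}$ for the vector $b$ with its $i$th entry replaced by zero, and define
$$G^\sharp(b)=\min_iG(b^{(i)}).$$
This function is symmetric and nondecreasing, so it represents some $V^\sharp\in\mathcal V$. By symmetry and monotonicity of $G$, the minimum is attained at a largest entry of $b$.

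In slot $j$ we have $v_w=0$. Since $\Sigma_i\succeq qI$, Lemma 2(iii) gives $v_i\ge\beta_i^ps_i$ for $i\ne w$. Set $b_i=s_iU_i^p$, with the $U_i$ of Lemma 2(ii). Given $(t,w)$, the $b_i$, $i\ne w$, are independent and distributed as $\beta_i^ps_iU^p$. Therefore
$$\mathbb E[V(v(j))|\mathcal F_{j-1}]\ \ge\ \mathbb E[G(b^{(w)})|\mathcal F_{j-1}]\ \ge\ V^\sharp(s(j)). \tag{3}$$

Under $\theta_*$, Lemma 1(i) shows that $\ell_i$ is distributed as $s_iU^p$. Given $\mathcal F_j$, the losers' levels are independent and distributed as $v_iU^p$. The winner has the largest level, so
$$V(v(j))=\mathbb E[G(\ell^{(w)})|\mathcal F_j]=\mathbb E[G^\sharp(\ell)|\mathcal F_j].$$
Thus the two ends of (3) are equal under $\theta_*$.

**Step 2: prediction.** If $V\in\mathcal V$, then $v\mapsto V(f(v_1),\dots,f(v_n))$ also belongs to $\mathcal V$. Indeed, by Lemma 3 it is represented by the symmetric nondecreasing function
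$$b\mapsto\mathbb E\,G\big(\psi(b_1,U_1),\dots,\psi(b_n,U_n)\big).$$
Minkowski's inequality states that $\det(M+N)^{1/r}\ge(\det M)^{1/r}+(\det N)^{1/r}$ for $M,N\succeq0$. Applied to (1), it gives
$$s_i(j+1)\ge f(v_i(j)), \tag{4}$$
with equality under $\theta_*$.

**Step 3: the loss.** Given $\mathcal F_k$, the states $x_i(k)$ are independent Gaussians with covariances $\mu I+X_i$, whose determinants are at least $(\mu+v_i)^r$. After whitening, the event $\|x_i(k)-\tilde x_i\|\le c$ is an ellipsoid. Its volume is at most that of a ball of radius $c/\sqrt{\mu+v_i}$. Among sets of a given volume, the centered ball has the largest standard Gaussian measure. Hence $\|x_i(k)-\tilde x_i\|^2$ stochastically dominates $(\mu+v_i)\chi_r^2$, and
$$\mathbb E[\Psi|\mathcal F_k]\ge V_k(v(k)),\qquad V_k(v):=\mathbb E\,\Psi\Big(\big(\sqrt{(\mu+v_i)\chi^2_{r,i}}\big)_i\Big), \tag{5}$$
where the chi-square variables are independent. Equality holds for $\theta_*$ with its MMSE estimates.

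By the beta–gamma identity, $\chi_r^2$ has the law of $U^p\chi^2_{r+2}$ with independent factors. So $s\mapsto\mathbb E\,\Psi\big((\sqrt{s_i\chi^2_{r,i}})_i\big)$ lies in $\mathcal V$. Step 2, with $x\mapsto x+\mu$ in place of $f$, gives $V_k\in\mathcal V$.

**Step 4: induction.** For $j=k,\dots,2$, define $V_{j-1}(v)=V_j^\sharp(f(v_1),\dots,f(v_n))$. These functions lie in $\mathcal V$ and do not depend on $\theta$. By (3)–(5),
$$\mathbb E\Psi\ge\mathbb EV_k(v(k))\ge\mathbb EV_k^\sharp(s(k))\ge\mathbb EV_{k-1}(v(k-1))\ge\cdots\ge V_1^\sharp(s(1)),$$
with equality throughout for $\theta_*$. The last assertion follows by taking $\Psi(e)=\sum_ie_i^2$. ∎

Taking indicator functions for $\Psi$ shows that $\theta_*$ makes every order statistic of the error norms stochastically smallest. With two sensors, the processes need not be identical.

**Corollary 1.** *Let $n=2$, and let each process be isotropic with its own $r_i,\rho_i,q_i$ and an isotropic initial covariance. Let $\psi_i$ be the corresponding maps of Lemma 3. Put $G_T(b)=\sum_i(r_i+2)b_i$ and, for $k<T$,*
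$$G_k(b)=G_T(b)+\mathbb E\min\big\{G_{k+1}(\psi_1(b_1,U_1),0),\ G_{k+1}(0,\psi_2(b_2,U_2))\big\}.$$
*The schedule with bids $G_k(\ell_1,0)$ and $G_k(0,\ell_2)$ minimizes $\sum_{k\le T}\sum_i\mathbb E\operatorname{Tr}X_i(k)$ over $\Theta_G$.*

*Proof.* The bids are strictly increasing in the levels, so the schedule is Gaussian as in Theorem 1. Repeat Steps 1, 2 and 4 with exponents $p_i=2/r_i$. Symmetry was needed only to identify the minimizer in $G^\sharp$, and here that minimizer is the higher bidder by construction. At each step, add the stage cost through
$$\operatorname{Tr}X_i\ge r_iv_i=\mathbb E[(r_i+2)v_iU^{p_i}],$$
which is an equality for isotropic $X_i$. ∎

### B. Greedy Schedule for Arbitrary Processes

We return to the general model. No condition is placed on the ranks.

**Theorem 3.** *For every $\theta\in\Theta_G$,*
$$\mathbb E\Big[\sum_i\operatorname{Tr}X_i(k)\,\Big|\,\mathcal F_{k-1}\Big]\ \ge\ \sum_i\operatorname{Tr}\Sigma_i(k)-\mathbb E\max_iB_i, \tag{6}$$
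*where the $B_i$ are independent and have the laws (2) determined by the current $\Sigma_i(k)$. Equality holds if slot $k$ uses the rule of $\theta_*$.*

*Proof.* For a loser $i$, choose $y$ with $F_i(y)=\beta_i$. We first show that $\operatorname{Tr}X_i\ge D_i(y)$. This is the reverse water-filling inequality [14].

Let $a_j$ be the positive eigenvalues of $X_i$ in decreasing order, and let $c_j=\min\{\lambda_{ij},y\}$. By Lemma 2(iii), $a_j\le\lambda_{ij}$ and $\prod_ja_j\ge\prod_jc_j$. Moreover,
$$a_j-c_j\ge c_j\log(a_j/c_j)\ge y\log(a_j/c_j),$$
because either $c_j=y$, or $c_j<y$ and the logarithm is nonpositive. Summing over $j$ proves the claim.

Now realize the bids through $\ell_i=F_i^{-1}(U_i)$, with the $U_i$ of Lemma 2(ii). Lemma 1(ii) gives $D_i(y)=\mathbb E[B_i|t,w]$. The left side of (6) is therefore at least
$$\mathbb E\sum_{i\ne w}B_i=\sum_i\operatorname{Tr}\Sigma_i-\mathbb EB_w, \tag{7}$$
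and $B_w\le\max_iB_i$. Under $\theta_*$, the actual bids satisfy $\operatorname{Tr}X_i=\mathbb E[B_i|\mathcal F_k]$ for each loser, and $B_w=\max_iB_i$. ∎

**Remark 1.** Suppose the bids are rounded down to multiples of $\Delta$, with ties broken by index. The result is a finite queue in which each sensor appears once per grid value. The silence events still have the form $\{\ell_i\le y\}$, so the schedule is Gaussian and its one-step cost is (7). This is within $\Delta$ of the optimum.

By Theorems 2 and 3, the greedy rule is optimal over every horizon for identical isotropic processes. The ordering rule of [1, Theorem 4], which puts the largest covariance first, does not have this property within $\Theta_+$.

**Proposition 1.** *Consider three identical scalar processes with $\rho=10^4$, $q=1$ and $(\Sigma_i(1))_i=(100,1,1)$. For the cost $\sum_{k=1}^2\sum_i\mathbb EX_i(k)$, every schedule in $\Theta_+$ whose first queue starts with sensor 1 is strictly suboptimal in $\Theta_+$.*

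*Proof.* We use two facts about a slot in $\Theta_+$.

(a) If two sensors enter with variances at least $c$, their expected sum afterwards is at least $\gamma c$, where
$$\gamma=\min_{0\le\beta\le1}(1-\beta+\beta^3)=1-\tfrac{2}{3\sqrt3}>0.615.$$
If the earlier of the two is not reached, both keep their variances. If it is reached, either it transmits and the other keeps at least $c$, or it is silent and keeps at least $\beta^2c$.

(b) If two sensors enter with variances at least $a>0$ and $b$, the expected cost of the slot is at least $b(1-\frac12\sqrt{b/a})$. Indeed, Theorem 3 bounds it below by
$$\mathbb E\min\{3aU_1^2,3bU_2^2\}=b-\mathbb E(3bU_2^2-3aU_1^2)^+.$$
Integrating $U_1$ over $(0,\infty)$ bounds the last expectation by $\frac b2\sqrt{b/a}$.

Let sensor 1 be first, with silence probability $\beta$. If it transmits, slot 2 costs at least $\gamma\rho$ by (a). Otherwise it keeps variance $100\beta^2$, and the loser among sensors 2 and 3 keeps a variance $x\le1$ with $\mathbb Ex\ge\gamma$. By (b) and nonnegativity, slot 2 then costs at least $\gamma\rho(1-1/(20\beta))$. The total is at least $0.95\gamma\rho>5840$.

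Instead, use the queue $(2,3,1)$ with silence probabilities $3/4$ and $1/2$. The variances after slot 1 are
$$(100,0,1),\qquad(100,\tfrac9{16},0),\qquad(0,\tfrac9{16},\tfrac14),$$
with probabilities $\frac14,\frac38,\frac38$. In the first two cases, let sensor 1 transmit in slot 2. In the third, use the queue $(2,3,1)$ with silence probabilities $1/3$ and $0$. Slot 1 costs at most $102$, and the new noise contributes at most $3$. The total is at most
$$105+\rho\big(\tfrac14+\tfrac38\cdot\tfrac9{16}+\tfrac38\cdot\tfrac3{16}\big)=105+\tfrac{17}{32}\rho<5420.\qquad∎$$

The better schedule puts the most uncertain sensor last, so that the other two can be asked twice across the two slots.

### C. Optimality Gap

We now evaluate the optimum and compare it with the best permutation queue. In this subsection the processes are identical isotropic, $\rho\ge1$, and $\Sigma_i(1)=qI$. Let $\sigma_0=0$ and $\sigma_j=f(\sigma_{j-1})$, and define
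$$\Gamma(L)=r\sum_{j=1}^{n-1}\min\{\sigma_j,L\},\qquad Y(L)=\sum_{j=1}^n\log^+\frac{\sigma_j}L,\qquad d(L)=Y(L)-Y(f(L)).$$
Round robin has cost $J_{\rm RR}=\Gamma(\sigma_n)$. Under $\theta_*$, the sorted variances are described by one number.

**Lemma 4.** *Let $L_k$ be the winning level under $\theta_*$, with $L_0=0$. After slot $k$ the variances are $\min\{\sigma_j,L_k\}$, $0\le j<n$, so the slot costs $\Gamma(L_k)$. Moreover,*
$$Y(L_k)=Y(f(L_{k-1}))+pE_k,$$
*where the $E_k$ are independent unit exponential variables.*

*Proof.* By induction, the variances entering slot $k$ are $\min\{\sigma_j,f(L_{k-1})\}$, $1\le j\le n$. Capping them at $L_k$ and resetting the winner gives the first claim. By Lemma 1(i), for $0<y\le\min\{\sigma_n,f(L_{k-1})\}$,
$$\Pr\{L_k\le y\,|\,\mathcal F_{k-1}\}=\exp\big(-[Y(y)-Y(f(L_{k-1}))]/p\big).$$
Since $Y$ is continuous and strictly decreasing on $(0,\sigma_n]$, the second claim follows. ∎

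Let $\eta(L)=\log(f(L)/L)$, which is positive and decreasing, and let $m(L)=\#\{1\le j\le n:\sigma_j>L\}$. For $0<L\le\sigma_n$,
$$d(L)=\sum_{j=1}^n\min\Big\{\eta(L),\log^+\frac{\sigma_j}L\Big\}=\log\frac{\sigma_n}L+\sum_{j=1}^{n-1}\big(\eta(L)-\eta(\sigma_j)\big)^+.$$
The second form uses $\sigma_{j+1}=f(\sigma_j)$. It shows that $d(L)+\log L$ is nonincreasing, and that $d$ decreases continuously from $\infty$ to $0$. At most one $\sigma_j$ lies in $(L,f(L)]$, so the first form gives
$$(m(L)-1)\eta(L)\le d(L)\le m(L)\eta(L). \tag{8}$$

**Theorem 4.** *Under the assumptions of this subsection, let $\Lambda$ solve $d(\Lambda)=p$. Fix $r$, and let $n\to\infty$ with $\rho=\rho_n\ge1$ and $\rho_n\to1$. Then*
$$J(\theta_*)\ \sim\ \inf_{\theta\in\Theta_+}J(\theta)\ \sim\ \Gamma(\Lambda).$$
*The ratio of each of these to $J_{\rm RR}$ tends to*
$$\frac{r(r+4)}{(r+2)^2}\quad\text{if }\rho_n=1,\qquad\qquad\Big(1+\frac2r\Big)e^{-2/r}\quad\text{if }n\log\rho_n\to\infty.$$

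*Proof.* Fix $\kappa\in(0,p)$ and define $\Lambda_\pm$ by $d(\Lambda_\pm)=p\mp\kappa$. Since $d(L)+\log L$ is nonincreasing,
$$e^{-\kappa}\Lambda\le\Lambda_-<\Lambda_+\le e^\kappa\Lambda.$$
The function $\Gamma$ is nondecreasing and concave with $\Gamma(0)=0$, so $\Gamma(\Lambda_\pm)$ are within a factor $e^\kappa$ of $\Gamma(\Lambda)$.

For fixed $M>0$, (8) and $\sigma_j\ge jq$ give $d(Mq)\ge(n-M-1)\log(1+1/M)\to\infty$. Hence $\Lambda_-/q\to\infty$ and $\eta(\Lambda_\pm)\to0$. By (8), $m(\Lambda_-)\to\infty$.

**Lower bound for $\theta_*$.** Put $Z_k=(Y(L_k)-Y(\Lambda_-))^+$. If $L_{k-1}\le\Lambda_-$, then $d(L_{k-1})\ge p+\kappa$. Otherwise,
$$Y(f(L_{k-1}))\le Y(f(\Lambda_-))=Y(\Lambda_-)-p-\kappa.$$
In both cases Lemma 4 yields, for $k\ge2$,
$$Z_k\le(Z_{k-1}-p-\kappa+pE_k)^+.$$
As in Kingman's bound [15], squaring gives $\mathbb EZ_k^2\le\mathbb EZ_{k-1}^2-2\kappa\mathbb EZ_{k-1}+p^2+\kappa^2$. Since $\mathbb EZ_1^2<\infty$, the upper time average of $\mathbb EZ_k$ is at most $(p^2+\kappa^2)/(2\kappa)$.

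Also $Z_k\ge m(\Lambda_-)\log^+(\Lambda_-/L_k)$, so
$$\Gamma(L_k)\ge\Gamma(\Lambda_-)\min\{1,L_k/\Lambda_-\}\ge\Gamma(\Lambda_-)\big(1-Z_k/m(\Lambda_-)\big).$$
Thus $J(\theta_*)\ge(1-o(1))e^{-\kappa}\Gamma(\Lambda)$.

**Upper bound for $\Theta_+$.** Write $L=\Lambda_+$, $m=m(L)\ge1$ and $\eta=\eta(L)$. By (8), $m\eta\le p-\kappa/2$ for large $n$.

Keep the sensors in a list with positions $0,\dots,n-1$, and move each winner to position $0$. Only the last $m$ sensors of the list contend. The others head the queue with silence probability one. A contender with variance $s_i$ has *excess* $e_i=\log^+(s_i/L)$ and is given silence probability $e^{-e_i/p}$, so that silence caps its variance at $L$. The last contender transmits if reached.

By induction, after each slot the sensor in position $j\le n-m$ has variance at most $\sigma_j\le L$. So only contenders acquire excess, and prediction adds at most $\eta$ to the excess of each.

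The winner can be generated from one fresh unit exponential variable $E_k$. It is the first contender at which the cumulative excess exceeds $pE_k$, or the last contender if there is none. All excess up to and including the winner is removed. The total excess $H_k$ after slot $k$ therefore satisfies
$$H_k\le(H_{k-1}+m\eta-pE_k)^+,\qquad H_0=0.$$

Let $N_k$ be the least $j\ge0$ with $H_{k-j}=0$. If $N_k=j\ge1$, then
$$p(E_{k-j+1}+\dots+E_k)<j(p-\kappa/2).$$
By Chernoff's bound this has probability at most $c_0^j$, where $c_0<1$ depends only on $p$ and $\kappa$. Every variance after slot $k$ is at most $Le^{\eta N_k}$. Together with the bound for positions $j\le n-m$, this shows that the slot costs at most $\Gamma(L)e^{\eta N_k}$. Uniformly in $k$,
$$\mathbb Ee^{\eta N_k}\le1+\sum_{j\ge1}(e^{\eta j}-1)c_0^j\to1.$$
Hence $\inf_{\Theta_+}J\le(1+o(1))e^\kappa\Gamma(\Lambda)$. Theorem 2 gives $J(\theta_*)\le\inf_{\Theta_+}J$, and letting $\kappa\to0$ proves the first assertion.

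**The two limits.** Take $L=c\sigma_n$ with $c\in(0,1)$ fixed.

If $\rho=1$, then $\sigma_j=jq$, and (8) gives $d(L)\to(1-c)/c$. So $\Lambda/\sigma_n\to1/(1+p)$. Also $\Gamma(L)/J_{\rm RR}\to2c-c^2$.

If $n\log\rho\to\infty$, then $\sigma_{n-j}/\sigma_n=\rho^{-j}+O(\rho^{-n})$ uniformly in $j$, and $\eta(L)\sim\log\rho$. Now (8) gives $d(L)\to\log(1/c)$, so $\Lambda/\sigma_n\to e^{-p}$. By Riemann sums,
$$\Gamma(L)/J_{\rm RR}\to\int_0^\infty\min\{e^{-u},c\}\,du=c\,(1+\log(1/c)).$$

Substituting the two limits of $\Lambda/\sigma_n$ for $c$ completes the proof. ∎

For scalar processes, the two ratios are $5/9$ and $3/e^2\approx0.406$.

## V. Example

In a small network, rejoining gives a strict improvement. Take two identical scalar processes with $q=1$, $\rho\ge1$ and $\Sigma_i(1)=1$. Let $x_k$ be the loser's variance, so that the next slot starts from the variances $1+\rho x_k$ and $1$.

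Under $\theta_*$, the event $x_{k+1}<1$ has probability $(1+\rho x_k)^{-1/2}$. On this event $x_{k+1}$ is uniform on $(0,1)$, and otherwise $x_{k+1}=1$. The indicator of $x_k<1$ is thus a two-state Markov chain. It enters the low state with probability $(1+\rho)^{-1/2}$ and stays there with probability $2/(1+\sqrt{1+\rho})$. Its stationary law gives
$$J(\theta_*)=1-\frac{1+\sqrt{1+\rho}}{4+2\rho}.$$

The MDP of [1] can also be solved here. Put
$$K=\max_{0\le u\le1}\frac{u(1-u^2)}{1-u\big[(1+\rho u^2)^{-1/2}-(1+\rho)^{-1/2}\big]},\qquad h(x)=x-\frac K{\sqrt{1+\rho x}}.$$
Then $h$ is increasing, $K=\max_{u\ge0}u(h(1)-h(u^2))$, and $g(u)=uh(u^2)$ is convex.

Let $a=\sqrt{1+\rho x_k}$. If the previous loser goes first, with silence probability $u/a$, then
$$\mathbb E[h(x_{k+1})|\mathcal F_k]=h(1)-\frac ua\big(h(1)-h(u^2)\big).$$
If the other sensor goes first, with silence probability $u\le1$, the expectation exceeds this expression by
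$$\frac1a\big[(1-u)g(a)+(a-1)g(u)-(a-u)g(1)\big],$$
which is nonnegative by convexity. The minimum over all actions is therefore $h(1)-K/a=h(1)+h(x_k)-x_k$. Summing over $k$ and using $-K\le h(x)\le x$ gives $J\ge h(1)$. The minimizing action keeps $x_k\le1$ and attains this bound, so
$$\min_{\Theta_+}J=1-K/\sqrt{1+\rho}.$$

| $A$ | Round robin | Best schedule in $\Theta_+$ | $\theta_*$ |
|---|---|---|---|
| $1$ | $1$ | $0.700$ | $0.598$ |
| $2$ | $1$ | $0.804$ | $0.730$ |

*Table I. Average cost for two identical scalar processes, with $\rho=A^2$.*

**Remark 2.** The restriction to Gaussian schedules matters. For two scalar innovations of unit variance, the bound (6) equals $1/2$. Sending the larger innovation leaves only $1-2/\pi$, but the resulting posterior is not Gaussian.

## VI. Conclusion

Allowing sensors to rejoin the queue makes stochastic event-based scheduling exactly solvable in two settings. Among Gaussian timer schedules, the descending-level schedule is optimal for one step with arbitrary processes, and at all times with identical isotropic processes. Permutation queues are strictly worse in the two-sensor example, but match it asymptotically in large identical isotropic networks near marginal instability. The multi-step problem remains open for anisotropic processes and for three or more different processes.
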